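# A short elementary convergence proof for the relaxed and inexact Condat–Vũ primal-dual method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Condat's convergence theorem for the primal-dual minimization of $F+G+H\circ L$ in real Hilbert spaces, where the functions are proper, lower semicontinuous and convex, $\nabla F$ is $\beta$-Lipschitz, and $L$ is bounded and linear. The hypotheses are the original ones: a Kuhn–Tucker point exists, the step sizes satisfy $1/\tau-\sigma\|L\|^2>\beta/2$, the relaxation parameters lie in $[\epsilon,1]$ for some $\epsilon>0$, and the errors are absolutely summable. One inequality, derived directly from convexity, bounds the iterates, drives their residual to zero and identifies their weak limit. The preconditioner is never inverted, and we invoke neither the Baillon–Haddad theorem nor any theorem on maximal monotone operators or fixed-point iterations.

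## 1 Introduction – Problem Setting

Throughout, $\mathcal X$ and $\mathcal Y$ are real Hilbert spaces. For such a space $\mathcal H$, the set $\Gamma_0(\mathcal H)$ consists of the proper, lower semicontinuous, convex functions on $\mathcal H$. A function $J\in\Gamma_0(\mathcal H)$ has a conjugate $J^*\in\Gamma_0(\mathcal H)$, a subdifferential $\partial J$ and, for each $\gamma>0$, a proximity operator, which is defined on all of $\mathcal H$ and characterized by

$$p=\operatorname{prox}_{\gamma J}(s)\iff (s-p)/\gamma\in\partial J(p).\tag{1}$$

Adding two subgradient inequalities gives

$$\langle q-q',p-p'\rangle\ge0\quad\text{whenever } q\in\partial J(p),\ q'\in\partial J(p').\tag{2}$$

By (1), (2) and the Cauchy–Schwarz inequality, proximity operators are 1-Lipschitz. These textbook facts [4], and the existence of a weakly convergent subsequence in every bounded sequence, are all the background we use.

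The optimization problem of interest is

$$\text{Find }\hat x\in\operatorname*{argmin}_{x\in\mathcal X}\ F(x)+G(x)+H(Lx),\tag{3}$$

under the following standing assumptions:

- $F:\mathcal X\to\mathbb R$ is convex and Fréchet-differentiable, with a $\beta$-Lipschitz gradient, $0\le\beta<+\infty$.
- $G\in\Gamma_0(\mathcal X)$ and $H\in\Gamma_0(\mathcal Y)$.
- $L:\mathcal X\to\mathcal Y$ is linear and bounded, with adjoint $L^*$.
- The set $S$ of Kuhn–Tucker points is nonempty. These are the pairs $(x,y)$ such that

$$-L^*y-\nabla F(x)\in\partial G(x),\qquad Lx\in\partial H^*(y).\tag{4}$$

If $(x,y)\in S$, then $x$ solves (3) and $y$ solves the dual problem. Condat [1, 2] and, independently, Vũ [3] introduced a splitting method that finds such a pair. The purpose of this note is to simplify the proof of its convergence theorem, [1, Theorem 1], with no loss of generality. We study the residual of one exact step, and compare its values at two arbitrary points.

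Sect. 2 recalls the algorithm and discusses earlier proofs. Sect. 3 contains the complete proof. In Sect. 4, the same argument is applied to wider parameter ranges and to the other forms of the algorithm.

## 2 The Algorithm

**Algorithm 1** [1]. Given step sizes $\tau,\sigma>0$, relaxation parameters $\rho_n>0$ and a starting point $(x_0,y_0)\in\mathcal X\times\mathcal Y$, compute for $n=0,1,\dots$

$$\left|\begin{array}{ll}
1.&\tilde x_{n+1}=\operatorname{prox}_{\tau G}\big(x_n-\tau(\nabla F(x_n)+e_{F,n})-\tau L^*y_n\big)+e_{G,n}\\[2pt]
2.&\tilde y_{n+1}=\operatorname{prox}_{\sigma H^*}\big(y_n+\sigma L(2\tilde x_{n+1}-x_n)\big)+e_{H,n}\\[2pt]
3.&(x_{n+1},y_{n+1})=\rho_n(\tilde x_{n+1},\tilde y_{n+1})+(1-\rho_n)(x_n,y_n).
\end{array}\right.\tag{5}$$

The vectors $e_{F,n},e_{G,n}\in\mathcal X$ and $e_{H,n}\in\mathcal Y$ are evaluation errors.

### 2.1 Relationship to Existing Proofs

The proofs known to us follow two routes. Both use a primal-dual inner product that goes back to He and Yuan [5], and so does ours.

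#### 2.1.1 Reduction to forward-backward splitting

In [1–3] and in the survey [6, Sect. 6], the method is rewritten as a preconditioned forward-backward iteration. This requires:

- maximal monotonicity of the primal-dual operator;
- an estimate on the inverse of the preconditioner;
- cocoercivity of the gradient, that is, the Baillon–Haddad theorem [7];
- a convergence theorem for forward-backward splitting, such as [8, Corollary 6.5] when errors are present.

The last item carries most of the work, since it rests on compositions of averaged operators, quasi-Fejér sequences and the demiclosedness principle. None of the four items is invoked below. Our Lemma 2 is equivalent to the known averagedness of the exact step, but it is proved without factoring that step into two operators.

#### 2.1.2 Direct estimates

One can instead estimate the distance from an iterate to a solution, as done for exact computations by Latafat and Patrinos [9, Theorem 3.1], Fercoq and Bianchi [10], and Dai and Yan [11, Sect. 5.1.2]. The last two works are set in finite dimension. The closest to ours is [9], which covers relaxation and Hilbert spaces within a more general scheme. Our proof includes the error terms and removes two stages of that argument.

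The first stage concerns the smooth term. Our Lemma 1 is a known three-point inequality, usually deduced from cocoercivity and Young's inequality; see [9, 11] and [12, Lemma B.1]. The textbook proof of cocoercivity [13, Theorem 2.1.5] optimizes a displacement in the descent inequality, and Young's inequality then undoes this optimization. We skip both operations by prescribing the displacement. For $\beta>0$, Lemma 1 is equivalent to the Baillon–Haddad inequality, and it is proved here in full. Chambolle and Pock [14] also use the descent inequality directly, under the stronger condition $1/\tau-\sigma\|L\|^2\ge\beta$. Using it twice, with half the displacement each time, gives $\beta/2$.

The second stage concerns weak cluster points. In [9], they are shown to be solutions through the maximal monotonicity of a sum of three operators and the weak-strong closedness of its graph. Here, the inequality that controls the distances holds at any two points, so we simply apply it at the cluster point. Two-point estimates also appear in the rate analysis of [9, Theorem 3.2] and, for a related algorithm, in [15, Lemma 2].

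The remaining ideas are classical. Step (ii) below is a quasi-Fejér argument as in [8]. Step (iii) is the monotonicity argument for Browder's demiclosedness principle [16] in Hilbert space, and step (iv) is due to Opial [17]. Each takes a few lines and is written out. Our contribution is the shorter route, not the theorem or the individual inequalities.

## 3 Convergence Proof

**Theorem 1** (Condat [1, Theorem 1]). *Under the standing assumptions of Sect. 1, suppose that $\tau,\sigma>0$ satisfy*

$$\boxed{\ \kappa:=\frac1\tau-\sigma\|L\|^2>\frac\beta2\ }\tag{6}$$

*and that $\rho_n\in[\epsilon,1]$ for all $n$ and some $\epsilon>0$. Suppose also that*

$$\sum_{n}\big(\|e_{F,n}\|+\|e_{G,n}\|+\|e_{H,n}\|\big)<+\infty.$$

*Then the iterates $(x_n,y_n)$ of Algorithm 1 converge weakly to a point of $S$.*

Set $\delta=2-\beta/(2\kappa)$, so that $\delta>1$ by (6). For $z=(x,y)$ and $z'=(x',y')$ in $\mathcal Z=\mathcal X\times\mathcal Y$, let

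$$\langle z,z'\rangle_P=\big\langle \tfrac1\tau x-L^*y,\ x'\big\rangle+\big\langle\tfrac1\sigma y-Lx,\ y'\big\rangle.\tag{7}$$

This bilinear form is symmetric and bounded. Completing the square gives

$$\|z\|_P^2:=\langle z,z\rangle_P\ \ge\ \kappa\|x\|^2+\tfrac1\sigma\|y-\sigma Lx\|^2.\tag{8}$$

Since $\kappa>0$, it is an inner product whose norm is equivalent to the usual norm of $\mathcal Z$. In particular, it defines the same weak convergence.

The exact, unrelaxed step from $z$ leads to the point $z^+=(x^+,y^+)$, where

$$x^+=\operatorname{prox}_{\tau G}\big(x-\tau\nabla F(x)-\tau L^*y\big),\qquad y^+=\operatorname{prox}_{\sigma H^*}\big(y+\sigma L(2x^+-x)\big).\tag{9}$$

We call $R(z)=z-z^+$ the *residual* at $z$.

**Lemma 1.** *For all $x,x',u\in\mathcal X$,*

$$\langle\nabla F(x)-\nabla F(x'),\ x-x'-u\rangle\ge-\tfrac\beta4\|u\|^2.\tag{10}$$

*Proof.* For every $h\in\mathcal X$,

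$$F(x')+\langle\nabla F(x'),x+h-x'\rangle\ \le\ F(x+h)\ \le\ F(x)+\langle\nabla F(x),h\rangle+\tfrac\beta2\|h\|^2.$$

The left inequality is convexity. The right one follows by integrating $\langle\nabla F(x+th)-\nabla F(x),h\rangle\le\beta t\|h\|^2$ over $t\in[0,1]$. Add the same chain with $(x,x',h)$ replaced by $(x',x,-h)$. The values of $F$ in the outer terms cancel, leaving

$$\langle\nabla F(x)-\nabla F(x'),\ x-x'+2h\rangle\ge-\beta\|h\|^2.$$

Take $h=-u/2$. $\square$

**Lemma 2.** *The zeros of $R$ are exactly the points of $S$, and for all $z,z'\in\mathcal Z$,*

$$2\,\langle R(z)-R(z'),\ z-z'\rangle_P\ \ge\ \delta\,\|R(z)-R(z')\|_P^2.\tag{11}$$

*Proof.* By (1), the equations (9) are equivalent to

$$\begin{aligned}
\big[\tfrac1\tau(x-x^+)-L^*(y-y^+)\big]-L^*y^+-\nabla F(x)&\in\partial G(x^+),\\
\big[\tfrac1\sigma(y-y^+)-L(x-x^+)\big]+Lx^+&\in\partial H^*(y^+).
\end{aligned}\tag{12}$$

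Substituting $z$ for $z^+$ turns (12) into (4), which proves the first claim.

Now write $r=(u,v)=R(z)-R(z')$ and $(a,b)=z^+-(z')^+=z-z'-r$. Applying (2) to the inclusions (12) at $z$ and at $z'$ gives

$$\begin{aligned}
\big\langle\tfrac1\tau u-L^*v,\ a\big\rangle-\langle L^*b,a\rangle&\ge\langle\nabla F(x)-\nabla F(x'),a\rangle,\\
\big\langle\tfrac1\sigma v-Lu,\ b\big\rangle+\langle La,b\rangle&\ge0.
\end{aligned}$$

Add these inequalities. Since $a=x-x'-u$, Lemma 1 and (8) yield

$$\langle r,\ z-z'-r\rangle_P\ \ge\ -\tfrac\beta4\|u\|^2\ \ge\ -\tfrac{\beta}{4\kappa}\|r\|_P^2,$$

which is (11). $\square$

*Proof of Theorem 1.* Write $z_n=(x_n,y_n)$ and $\tilde z_{n+1}=(\tilde x_{n+1},\tilde y_{n+1})$. Let $w_n=z_n-\rho_nR(z_n)$ be the result of an error-free iteration from $z_n$.

**(i) The perturbations are summable.** Proximity operators are 1-Lipschitz, so

$$\|\tilde x_{n+1}-x_n^+\|\le\tau\|e_{F,n}\|+\|e_{G,n}\|,\qquad
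\|\tilde y_{n+1}-y_n^+\|\le2\sigma\|L\|\,\|\tilde x_{n+1}-x_n^+\|+\|e_{H,n}\|.$$

Hence the numbers $\eta_n:=\|z_{n+1}-w_n\|_P=\rho_n\|\tilde z_{n+1}-z_n^+\|_P$ have a finite sum.

**(ii) Distances to solutions converge, and $R(z_n)\to0$.** Let $s\in S$. Expanding the square and using (11) at $(z_n,s)$, with $R(s)=0$, we get

$$\|w_n-s\|_P^2\le\|z_n-s\|_P^2-\rho_n(\delta-\rho_n)\|R(z_n)\|_P^2.\tag{13}$$

Consequently,

$$\|z_{n+1}-s\|_P-\eta_n\ \le\ \|w_n-s\|_P\ \le\ \|z_n-s\|_P.\tag{14}$$

The nonnegative sequence $\|z_n-s\|_P+\sum_{k\ge n}\eta_k$ is therefore nonincreasing. Thus $\|z_n-s\|_P$ converges, and $(z_n)$ is bounded. By (14), $\|w_n-s\|_P$ has the same limit. Since $\rho_n(\delta-\rho_n)\ge\epsilon(\delta-1)>0$, (13) forces $R(z_n)\to0$ in norm.

**(iii) Weak cluster points are solutions.** Let a subsequence of $(z_n)$ converge weakly to $\hat z$, and use (11) at $(z_n,\hat z)$. Along the subsequence, $R(z_n)-R(\hat z)$ converges in norm and $z_n-\hat z$ converges weakly to $0$, so the left side tends to $0$. The right side tends to $\delta\|R(\hat z)\|_P^2$. Hence $R(\hat z)=0$, that is, $\hat z\in S$.

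**(iv) There is only one weak cluster point.** If $\hat z$ and $\hat z'$ are weak limits of subsequences, then by (ii) and (iii) the quantity

$$\|z_n-\hat z\|_P^2-\|z_n-\hat z'\|_P^2=\langle\hat z'-\hat z,\ 2z_n-\hat z-\hat z'\rangle_P$$

converges. Its limits along the two subsequences are $-\|\hat z-\hat z'\|_P^2$ and $\|\hat z-\hat z'\|_P^2$, so $\hat z=\hat z'$. Every subsequence of the bounded sequence $(z_n)$ thus has a further subsequence converging weakly to one and the same point of $S$. The whole sequence converges weakly to that point. $\square$

## 4 Variants

The proof of Theorem 1 is complete. We now show that inequality (11) also handles over-relaxation, as well as the version of the method that updates the dual variable first.

**Algorithm 2** [1]. With the same data as in Algorithm 1, compute for $n=0,1,\dots$

$$\left|\begin{array}{ll}
1.&\tilde y_{n+1}=\operatorname{prox}_{\sigma H^*}(y_n+\sigma Lx_n)+e_{H,n}\\[2pt]
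2.&\tilde x_{n+1}=\operatorname{prox}_{\tau G}\big(x_n-\tau(\nabla F(x_n)+e_{F,n})-\tau L^*(2\tilde y_{n+1}-y_n)\big)+e_{G,n}\\[2pt]
3.&(x_{n+1},y_{n+1})=\rho_n(\tilde x_{n+1},\tilde y_{n+1})+(1-\rho_n)(x_n,y_n).
\end{array}\right.\tag{15}$$

The next statement combines relaxation and error conditions of the kind used in the journal version [2] with the threshold $\beta/4$ found in [9]. The additional argument is the usual one for Mann iterations; see [18]. The boundary case $\kappa=\beta=0$, treated in finite dimension in [2], lies outside both Theorem 1 and Theorem 2.

**Theorem 2.** *Under the standing assumptions of Sect. 1, suppose that $\tau,\sigma>0$ satisfy*

$$\boxed{\ \kappa=\frac1\tau-\sigma\|L\|^2>\frac\beta4\ }\tag{16}$$

*and set $\delta=2-\beta/(2\kappa)>0$. Suppose that $0<\rho_n\le\delta$ for all $n$, and that*

$$\sum_n\rho_n(\delta-\rho_n)=+\infty,\qquad\sum_n\rho_n\big(\|e_{F,n}\|+\|e_{G,n}\|+\|e_{H,n}\|\big)<+\infty.$$

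*Then the iterates of either Algorithm 1 or Algorithm 2 converge weakly to a point of $S$.*

*Proof.* Consider Algorithm 1 first. Lemma 2 needs only $\kappa>0$. Steps (i)–(iv) remain valid except for the last sentence of (ii), so it suffices to show that $R(z_n)\to0$.

By (14) and boundedness, $\|z_{n+1}-s\|_P^2\le\|w_n-s\|_P^2+C\eta_n$ for some constant $C$. Summing (13) gives $\sum_n\rho_n(\delta-\rho_n)\|R(z_n)\|_P^2<+\infty$, and hence $\liminf_n\|R(z_n)\|_P=0$.

Next, put $r_n=R(z_n)-R(w_n)$. Inequality (11) at $(z_n,w_n)$ gives

$$2\langle r_n,R(z_n)\rangle_P\ge(\delta/\rho_n)\|r_n\|_P^2\ge\|r_n\|_P^2,$$

so $\|R(w_n)\|_P\le\|R(z_n)\|_P$. By (11) and the Cauchy–Schwarz inequality, $R$ is $(2/\delta)$-Lipschitz for $\|\cdot\|_P$. Therefore

$$\|R(z_{n+1})\|_P\le\|R(z_n)\|_P+2\eta_n/\delta.$$

As in (ii), it follows that $\|R(z_n)\|_P$ converges. Its limit must be $0$.

For Algorithm 2, define $z^+$ by steps 1 and 2 of (15) without errors. Then (12) holds with $L$ replaced by $-L$ inside the square brackets only. After the same replacement in (7) and (8), the proof of Lemma 2 applies. The bounds in step (i) become

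$$\|\tilde y_{n+1}-y_n^+\|=\|e_{H,n}\|,\qquad\|\tilde x_{n+1}-x_n^+\|\le\tau\|e_{F,n}\|+2\tau\|L\|\,\|e_{H,n}\|+\|e_{G,n}\|,$$

and the rest is unchanged. $\square$

Finally, a sum $\sum_{i=1}^mH_i(L_ix)$, with $H_i\in\Gamma_0(\mathcal Y_i)$ and bounded linear $L_i:\mathcal X\to\mathcal Y_i$, is handled by the product-space construction of [1, Sect. 4]. Take $\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_m$, $H(y)=\sum_iH_i(y_i)$ and $Lx=(L_1x,\dots,L_mx)$. Then $\operatorname{prox}_{\sigma H^*}$ acts componentwise and $\|L\|^2\le\sum_i\|L_i\|^2$. The resulting parallel algorithms therefore converge weakly whenever $S\neq\emptyset$, $1/\tau-\sigma\sum_i\|L_i\|^2>\beta/2$, and the relaxation parameters and errors are as in Theorem 1.

## References

Where an arXiv identifier is given, the numbering of results refers to the arXiv text.

[1] L. Condat, "A generic first-order primal-dual method for convex optimization involving Lipschitzian, proximable and linear composite terms," preprint hal-00609728v2, 2011.

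[2] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

[3] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. New York: Springer, 2011.

[5] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, pp. 119–149, 2012.

[6] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, "Proximal splitting algorithms for convex optimization: A tour of recent advances, with new twists," *SIAM Rev.*, vol. 65, pp. 375–435, 2023, arXiv:1912.00137.

[7] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones," *Israel J. Math.*, vol. 26, pp. 137–150, 1977.

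[8] P. L. Combettes, "Solving monotone inclusions via compositions of nonexpansive averaged operators," *Optimization*, vol. 53, pp. 475–504, 2004.

[9] P. Latafat and P. Patrinos, "Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators," *Comput. Optim. Appl.*, vol. 68, pp. 57–93, 2017, arXiv:1602.08729.

[10] O. Fercoq and P. Bianchi, "A coordinate descent primal-dual algorithm with large step size and possibly non separable functions," arXiv:1508.04625, 2015.

[11] S. Dai and M. Yan, "Unified ergodic primal-dual gap rates with unhalved primal stepsizes," arXiv:2606.21482, 2026.

[12] T. Valkonen, "Testing and non-linear preconditioning of the proximal point method," arXiv:1703.05705, 2017.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Boston: Kluwer, 2004.

[14] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Math. Program.*, vol. 159, pp. 253–287, 2016.

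[15] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," arXiv:2206.03041, 2022.

[16] F. E. Browder, "Semicontractive and semiaccretive nonlinear mappings in Banach spaces," *Bull. Amer. Math. Soc.*, vol. 74, pp. 660–665, 1968.

[17] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591–597, 1967.

[18] C. W. Groetsch, "A note on segmenting Mann iterates," *J. Math. Anal. Appl.*, vol. 40, pp. 369–372, 1972.
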